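# Backtracking Breaks Down Before the Unit-Propagation Critical Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deroulers and Monasson located the success-to-failure transition of greedy unit-propagation search on random 3-SAT in a window of width $N^{-1/3}$ around the ratio $\alpha=8/3$. We determine how close to this ratio backtracking can bring the search. We consider DPLL with chronological backtracking and a fresh random splitting literal at each node, at ratio $\frac83(1-\epsilon)$. There is a constant $C$ such that the following holds with high probability. If $N^{-2/7}(\ln N)^C\le\epsilon\le\frac12$, the search tree has linear size, and it is never necessary to undo more than the last choice. If $|\epsilon|\le N^{-2/7}(\ln N)^{-C}$, the tree has exponential size. The onset of exponential search thus has its own critical exponent, $2/7$, and lies outside the critical window of the greedy algorithm. The same holds at the corresponding thresholds of $K$-SAT, $K\ge3$, and of $2+p$-SAT, $p>2/5$. For mixtures of clause lengths whose resolution trajectory has a single interior contact of order $r$ with the critical line, the exponent is $r/(4r-1)$.

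## 1 Introduction

A greedy search procedure can be made complete by letting it revise its choices. The revisions cost little on some inputs and an exponential time on others. It is natural to expect the border between the two cases to lie where the greedy procedure itself stops working. We examine this expectation at the scale of finite-size corrections.

The standard test case is random 3-SAT, with $N$ variables and $\alpha N$ clauses. The unit-clause algorithm UC is made of two rules.

> **Unit propagation (UP).** Satisfy the clauses of length one as long as there are any.
>
> **Random heuristic (R).** When there are none, make a uniformly random free literal true.

Chao and Franco [3] and Frieze and Suen [4] showed that the success probability of UC has a positive limit for $\alpha<8/3$ and vanishes for $\alpha>8/3$. Deroulers and Monasson [1,2] derived, by methods of statistical physics, the scaling form
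$$-\ln P_{\rm success}\left[\tfrac83(1+xN^{-1/3}),N\right]\sim N^{1/6}\,\Phi(x).\tag{1}$$
Their motivation [2] was the passage from linear to exponential time of the backtracking version of UC, the DPLL procedure [12].

Less is known about DPLL itself. Frieze and Suen [4] showed that limited backtracking raises the success probability of heuristics of this kind to $1-o(1)$ at fixed ratios below their threshold. Cocco and Monasson [5] argued heuristically that, above the threshold, the first branch enters an unsatisfiable sub-instance, whose refutation is exponentially long. Exponential lower bounds for arbitrary backtracking schemes were proved above ratio $3.81$ by Achlioptas, Beame and Molloy [6], and above $2.78$ by Achlioptas and Menchaca-Mendez [7]. These works concern fixed ratios. The $N^{-1/3}$ window of satisfiability in random 2-SAT is well understood [8,9], but we know of no finite-size result for the transition of DPLL.

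In the present paper we locate this transition up to logarithmic factors. Let $Q$ be the number of branches tried by DPLL with heuristic R at ratio $\frac83(1-\epsilon)$. We prove that, with high probability (w.h.p.),
$$Q\le 2N\quad\text{if }\ N^{-2/7}(\ln N)^C\le\epsilon\le\tfrac12,\qquad\qquad Q\ge e^{cN}\quad\text{if }\ |\epsilon|\le N^{-2/7}(\ln N)^{-C}.\tag{2}$$
At the edge of the first range, the scaling form (1) gives UC a success probability $\exp(-N^{1/7-o(1)})$. Undoing only the last choice raises it to $1-o(1)$. Unlimited chronological backtracking gains at most a logarithmic factor in $\epsilon$ beyond this point, unless exponential time is allowed. In particular, DPLL is already exponential throughout the window (1), although the instances there are satisfiable w.h.p. [4].

The exponent can be guessed as follows. When the residual 2-clauses are at distance $\delta$ from criticality, UP fails from about $\delta^{-2}$ literals, as in random 2-SAT [8]. A new 2-clause made of two such literals renders the residual formula unsatisfiable. About $N\epsilon^{1/2}$ new 2-clauses appear while $\delta$ is of order $\epsilon$. The expected number of lethal ones is therefore about
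$$N\epsilon^{1/2}\,(\epsilon^{-2}/N)^2=N^{-1}\epsilon^{-7/2}.$$
The difficulty is that backtracking biases the residual formula, since it protects the very structures that make UP fail. Sections 3 and 4 show that this bias costs only logarithms. Section 5 shows that it cannot help the algorithm.

## 2 Definitions and main result

### 2.1 Instances and resolution trajectories

Fix $K\ge3$ and weights $\alpha_2,\dots,\alpha_K\ge0$. An instance $F$ has $M=\lfloor(1-\epsilon)N\sum_k\alpha_k\rfloor$ independent clauses. A clause has length $k$ with probability proportional to $\alpha_k$, and is uniform among the clauses on $k$ distinct variables. For $\epsilon=0$, the number of 2-clauses per free variable, after UC has set a fraction $t$ of the variables, is
$$d(t)=(1-t)\sum_k\alpha_k\,k(k-1)\,2^{1-k}\,t^{k-2}.$$
We make the following assumption.

> **Tangency.** The maximum of $d$ on $[0,1]$ equals 1. It is attained at a single point $t^*\in(0,1)$, where $1-d$ has a zero of (even) order $r$.

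This holds with $r=2$ for $K$-SAT at $\alpha_K=\frac{2^{K-1}}K\big(\frac{K-1}{K-2}\big)^{K-2}$, which is $8/3$ for $K=3$. It also holds with $r=2$ for $2+p$-SAT, $p>2/5$, at total ratio $24p/(2+p)^2$. Every even $r$ occurs: take $d(t)=1-[(t-t^*)/(1-t^*)]^r$ with $t^*$ small, so that $d(t)/(1-t)$ has positive coefficients.

### 2.2 Search procedures

A *node* is a partial assignment $A$ that leaves no clause violated or of length one. Its *level* is the number of assigned variables, and $F|A$ is the residual formula. An *attempt* with *root* $\ell$ makes the free literal $\ell$ true and applies UP. It *fails* if a clause gets violated, and otherwise leads to a new node. The outcome does not depend on the order of propagation.

At each node, DPLL draws a fresh uniform free literal $\ell$. It attempts $\ell$ and searches below the resulting node, if there is one. If this yields no solution, it does the same with $\bar\ell$. We call $Q$ the total number of attempts.

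The *descent* is the version with one-step backtracking. It attempts $\ell$, attempts $\bar\ell$ only if the first attempt fails, and is *stuck* if both fail. The passage from one node to the next is a *round*. DPLL follows the descent until the latter finds a solution or is stuck.

**Theorem.** *Assume tangency and put $\theta=r/(4r-1)$. There are constants $C,c>0$ such that:*

*(a) if $N^{-\theta}(\ln N)^C\le\epsilon\le\frac12$, then w.h.p. the descent finds a solution, and $Q\le2N$;*

*(b) if $|\epsilon|\le N^{-\theta}(\ln N)^{-C}$, then w.h.p. the descent gets stuck, and $Q\ge e^{cN}$.*

### 2.3 Poisson instances

We work with a Poisson number of clauses and return to fixed $M$ in Appendix B. Each $k$-clause then occurs an independent Poisson number of times, with mean $p_k=(1-\epsilon)\alpha_kN/\big(2^k\binom Nk\big)$. Each occurrence carries an independent uniform *label* in $[0,1]$, used to break ties.

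A *fresh formula of level $T$* has the law of the clauses of length at least two left by a fixed assignment of $T$ variables. In it, a given 2-clause has mean multiplicity
$$q_T=\sum_k\binom T{k-2}p_k=O(1/N).$$
We have
$$2(N-T)q_T=1-\delta(T)+O(1/N),\qquad \delta(T):=1-(1-\epsilon)\,d(T/N).\tag{3}$$

We use two standard facts on Poisson processes [10]. By the *Mecke formula*, if a rule selects a finite subset of the process, then given that it selects $S$, the remainder is a Poisson process $\Pi$ conditioned on the rule selecting $S$ from $S\cup\Pi$. By the *Harris inequality*, a Poisson process conditioned on an increasing event stochastically dominates the unconditioned process.

Throughout, $\Lambda=\ln N$. An event has *overwhelming probability* if its complement has probability smaller than every power of $1/N$. The notation $X\lesssim X'$ means $X\le\Lambda^aX'$ for large $N$, with $a$ independent of $C$. The constant $C$ is chosen last.

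## 3 A framework for the kinetics of search with backtracking

In this section and the next, $\epsilon$ is as in (a). Put
$$\sigma=\epsilon^{-2+1/r},\qquad L=\Lambda^{14}/\epsilon .$$
The properties of $\delta$ and $\epsilon$ that we use are
$$\epsilon\le\delta(T)\asymp\epsilon+|T/N-t^*|^r,\qquad\frac1{N\epsilon^3}\le\frac{\sigma}{N\epsilon^2}\le\Lambda^{-3C},\tag{4}$$
and the fact that $\delta$ is a Lipschitz function of $T/N$.

### 3.1 Traps and the exploration of an attempt

We write the residual formula as $W\cup G$, where $W$ is a set of known 2-clauses and $G$ is hidden. The clause $\bar u\vee w$ is viewed as the two implications $u\to w$ and $\bar w\to\bar u$. The set $W$, initially empty, will be a union of pieces of two kinds, on disjoint sets of variables.

* A *path* is a sequence $y_1\to\dots\to y_m$.
* A *trap* is a *loop* $z\to y_1\to\dots\to y_{m-1}\to\bar z$, with $m\ge2$, together with a tree of implications directed towards $z$.

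The literals of the tree, $z$ included, are *forbidden*: UP fails from each of them. Let $R(w)$ be the set of literals reachable from $w$ in $W$, including $w$. If $w$ is not forbidden, then $R(w)$ is consistent and contains no forbidden literal.

We explore an attempt depth first, keeping a set $D$ of generated literals and a stack of those not yet processed. A *proposal* of a literal $w$ is treated as follows.

* It is ignored if $w\in D$.
* It causes failure if $\bar w\in D$ (a *conflict*) or if $w$ is forbidden.
* Otherwise the literals of $R(w)\setminus D$ are added to $D$ and pushed on the stack.

The root is the first proposal. A *step* pops the top literal $u$, which becomes *processed*. It then examines the clauses of $G$ made of $\bar u$, possibly some negations of literals processed earlier, and one literal $w$ on an unprocessed variable. These clauses propose their literals $w$ in the order of their labels. The literals pushed are the *children* of $u$.

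The set $D$ stays closed under $W$, and by contraposition it stays consistent. The exploration fails exactly when the attempt does, and otherwise $D$ is the set of literals that the attempt assigns. The parent of any stack entry is the current literal or one of its ancestors.

No clause is examined twice. Suppose that $G$ is fresh of level $T$. At the step following $j$ earlier ones, each literal on an unprocessed variable is proposed an independent Poisson number of times, with mean $q_{T+j}$. The part of this mean due to *long* clauses of $G$, those of length at least 3, is $q_{T+j}-q_T=O(j/N^2)$. After a successful attempt, the remaining hidden formula is again fresh.

Consider a failure caused by the proposal of $w$ while $u$ is processed. Let $V$ be the chain of ancestors from the root to $u$, inclusive. The failure is *clean* if both of the following hold.

1. The literals of $V$, and $\bar w$ in the case of a conflict, lie on variables outside $W$.
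2. These literals (except the root), and $w$, were proposed by 2-clauses of $G$.

These 2-clauses form the *witness* $S$, which we move from $G$ to $W$. In the case of a conflict this creates a new trap, whose literal $z$ is the parent of $\bar w$. Otherwise it attaches a new branch to the forbidden literal $w$. A forbidden root counts as a clean failure with $S=\emptyset$.

After a clean failure the root lies in $W$, so a failure of the second attempt is never clean. A successful attempt shortens paths, deletes subtrees of traps, or destroys a trap and leaves at most a path from its loop. The form of $W$ is therefore preserved.

### 3.2 Bounds for one attempt

Call $W$ *small* if it has at most $\Lambda^{21}\sigma$ variables, each path has at most $L$ variables, and the traps have at most $L$ variables altogether.

**Lemma 1.** *Let $W$ be small, let $G$ be fresh of level $T$, and put $\delta=\delta(T)$. Start the exploration with at most $L$ literals on the stack. Each of the first $\Lambda^2L/\delta$ steps produces, given the past, at most $1-\delta/2$ children on average. With overwhelming probability:*

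* *there are fewer than $\Lambda^2L/\delta$ steps;*
* *the stack never exceeds $\Lambda^2L$;*
* *no step has more than $\Lambda$ proposals;*
* *no literal has more than $\Lambda^2/\delta$ ancestors.*

*Proof.* By (4), $\Lambda^2L/\delta=o(\epsilon N)$. Hence $\delta(T+j)\sim\delta$ during these steps, and by (3) the mean number of proposals is at most $1-3\delta/4$.

Let $\xi$ be the sum of $|R(w)|$ over the non-forbidden proposals of a step, and let $\lambda=1/L$. We have $|R(w)|\le L$ always, and $|R(w)|=1$ off $W$. Thus
$$\ln\mathbb E\,e^{\lambda\xi}\le(1-\tfrac34\delta)(\lambda+\lambda^2)+O(\Lambda^{21}\sigma/N)\le\lambda(1-\tfrac12\delta),$$
by (4). Jensen's inequality gives the bound on the mean.

If $H_j$ is the stack size after $j$ steps, then $\exp(\lambda H_j+j\lambda\delta/2)$ is a supermartingale whose initial value is at most $e$. This gives the first two bounds. The third is a Poisson tail bound. The fourth holds because generation $m$ has mean size at most $L(1-\delta/2)^m$. ∎

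In particular, within this step limit, a given literal has at most $2/\delta$ descendants on average, itself included.

### 3.3 Forgetting a failed attempt

We *halt* the descent if one of the following occurs:

* a failure is not clean;
* a witness has more than $2\Lambda^2/\delta(T)$ clauses;
* the total size of all witnesses so far exceeds $\Lambda^{21}\sigma$;
* the traps exceed $L$ variables.

Until then $W$ is small. The *record* is the sequence of nodes, roots and witnesses. The *resampled descent* is the same process, except that $G$ is replaced by an independent fresh formula after each failure that does not halt it.

**Lemma 2.** *The joint laws of the record and the current hidden formula, in the descent and in the resampled descent, are at total variation distance $\lesssim\sigma/(N\epsilon^2)$.*

*Proof.* Consider an attempt with $G$ fresh, and condition on its root and its labelled witness $S$. By the Mecke formula, $G\setminus S$ is a fresh formula $G'$ conditioned on the event $E_S$ that exploring $W\cup S\cup G'$ returns the witness $S$. Resampling therefore costs $1-\mathbb P(E_S)$ in total variation. We claim that
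$$1-\mathbb P(E_S)\lesssim|S|/(N\epsilon^2).\tag{5}$$
Summing (5) over the attempts by the triangle inequality proves the lemma, since $\sum|S|\le\Lambda^{21}\sigma$.

The case $S=\emptyset$ is trivial. Otherwise, explore $W\cup G'$ with the whole chain $V$ initially on the stack. Say that a step has an *incident* if $G'$ contains a clause made of $\bar u$, possibly some negations of processed literals, and one further literal which is

* the negation of a stack entry, or
* a literal of $V$, processed or not, or
* a literal on a variable of a trap, or on the conflict variable of $S$ if there is one.

These clauses have not been examined before. By Lemma 1, each step has an incident with probability $\lesssim1/(N\epsilon)$, and the expected number of steps is $O(|S|/\epsilon)$. The probability of an incident thus obeys the bound (5).

Without an incident, we obtain a consistent set $D_0\supseteq V$ that is closed under UP in $W\cup G'$. It avoids the traps and the conflict variable. Moreover, no clause of $G'$ can propose a literal of $V$ from literals of $D_0$.

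Now explore $W\cup S\cup G'$ from the root. All proposals made by $G'$ lie in $D_0\setminus V$ and cause no failure. The literals of $V$ are generated by the clauses of $S$ alone. In the conflict case, the labels of $S$ keep $\bar w$ below the chain on the stack, as in the original exploration. The exploration therefore reaches the end of $V$ and fails with witness $S$. ∎

## 4 The success regime

A stuck descent has had a failure that is not clean. By Lemma 2 and (4), part (a) thus follows from the next statement.

**Proposition 3.** *W.h.p. the resampled descent never halts.*

### 4.1 Clocks and stopping rules

Give each literal an independent Poisson clock of rate one. To choose the literal of a round, run the clocks until a free literal rings. To perform a step, run them for a time $q_{T+j}$ and treat the rings on unprocessed free variables as proposals. Each proposal is attributed to a long clause independently with probability $1-q_T/q_{T+j}$. The clocks pause at a failure. This construction generates the resampled descent.

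A *contact* is a ring of a literal on a variable of a trap, or of the negation of a stack entry. Every failure occurs at a contact. Let $Y$ be the sum of $1/\delta(T)$ over the contacts so far, where $T$ is the level of the current node. We *stop* at the first of the following events.

* **S1.** A bound of Lemma 1 is violated, or the clock time exceeds $N$.
* **S2.** $Y>\Lambda^{18}\sigma$.
* **S3.** An attempt fails while $D$ contains a literal on a variable of a trap.
* **S4.** Any other failure is not clean.
* **S5.** The traps exceed $L$ variables.

The process cannot halt before it stops. We show that each of the five events is the first stop with probability $o(1)$. All sums and expectations below run up to the first stop.

### 4.2 Rare events

Put $\Theta=\sum_{\rm steps}1/(N\delta(T))$. By (4), the steps of successful attempts and of the last attempt contribute
$$O\Big(\int\frac{dt}{\epsilon+|t|^r}\Big)=O(\epsilon\sigma).$$
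Failed attempts contain at most $\Lambda^2LY\lesssim\sigma/\epsilon$ steps, and contribute $o(1)$ by (4). Hence
$$\Theta=O(\epsilon\sigma).\tag{6}$$

**S1 and S2.** There is at most one choice of a random literal per level, and it takes mean clock time $1/(2(N-T))$. With (6), the expected integral of $1/\delta(T)$ over clock time is $O(\epsilon\sigma+\Lambda)$. Together with Lemma 1, this disposes of S1. Contacts occur at rate $O(\Lambda^2L)$, so $\mathbb EY=O(\Lambda^{17}\sigma)$. Markov's inequality disposes of S2.

**S3.** A step fails with conditional probability $\lesssim1/(N\epsilon)$. From any moment of an attempt at level $T$, the probability that it fails later is therefore
$$\lesssim\frac1{N\epsilon^2\,\delta(T)}=o(1).\tag{7}$$
A literal on a trap enters $D$ only at a contact, or at the start of a second attempt, which directly follows a contact. Summing (7) over the contacts bounds the probability of S3 by $\lesssim\mathbb EY/(N\epsilon^2)=o(1)$.

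**S4.** Call a generated literal *marked* if it lies on a path of $W$ or was proposed by a long clause. We first count marked literals.

A step has on average $O(j/N)\lesssim1/(N\epsilon\delta(T))$ long proposals. By (6), their expected total is $\lesssim\sigma$. Each time a variable of a path enters $D$, the attempt later fails with probability at most $1/2$, by (7). Otherwise the variable is assigned for good, or the process stops. Such a variable therefore enters $D$ at most twice on average. Altogether, the expected number of marked literals is $\lesssim\sigma$.

The event S4 requires one of three things.

1. The failure occurs while a marked literal or one of its descendants is processed. For a given marked literal this has probability $\lesssim\epsilon^{-1}\cdot(N\epsilon)^{-1}$.
2. The negation of a marked literal is proposed later in the same attempt. For a given marked literal this has probability $\lesssim\epsilon^{-2}/N$.
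3. The failing proposal is long. This has probability $\lesssim1/(N^2\epsilon^2\delta(T))$ per step, hence $\lesssim\Theta/(N\epsilon^2)$ in total.

The sum is $\lesssim\sigma/(N\epsilon^2)=o(1)$.

### 4.3 The size of the traps

It remains to treat S5. Let $v\ne z$ be a forbidden literal.

If $v$ rings, the attempt fails, and unless we stop, a branch of at most $2\Lambda^2/\epsilon$ literals is attached to $v$. If $\bar v$ rings, the negations of all literals in the subtree of $v$ enter $D$. That attempt either succeeds or stops the process, by S3. We may therefore regard the subtree as deleted at the instant of the ring. In the same way, the whole trap is deleted when $\bar z$ rings, or when either literal on another variable of its loop rings.

Growth and deletion thus occur at exactly the same rate at each vertex. We compare this with the following process.

> **Grafting process.** Start from a single path joining a root to depth $N$. Each vertex of depth less than $N$ sprouts, at rate one, a new path down to depth $N$. Each vertex other than the root is deleted with its descendants at rate one.

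**Lemma 4.** *Let $B(\tau)$ be the number of sprouted paths whose first vertex is present at time $\tau$. With overwhelming probability, $B(\tau)\le\Lambda^8$ for all $\tau\le N$.*

The proof is in Appendix A.

The tree of each trap embeds in a grafting process started at its creation. A vertex that corresponds to a present literal $v$ uses the clocks of $v$ and $\bar v$, and all other vertices use auxiliary clocks. A new branch is identified with the initial part of the sprouted path. The extra deletions caused by second attempts preserve the embedding. There are at most $N$ traps in all, so w.h.p. each has at most $3\Lambda^{10}/\epsilon$ variables at all times.

We finally count the traps whose loop has between $2^i$ and $2^{i+1}$ variables. Such a trap is created by a conflict with a child, off $W$, of one of the last $2^{i+1}$ literals of the current chain. The creation rate is therefore at most $2^{i+1}\Lambda$. Each such trap is deleted at rate at least $2^i$. Their number is dominated by an initially empty $M/M/\infty$ queue of load $2\Lambda$, and stays below $\Lambda^2$ up to time $N$ with overwhelming probability.

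There are at most $2\Lambda$ values of $i$. Hence w.h.p. the traps never have more than $6\Lambda^{13}/\epsilon<L$ variables. This proves Proposition 3, and part (a) for Poisson instances. ∎

## 5 The failure regime

Now let $|\epsilon|\le\eta:=N^{-\theta}\Lambda^{-C}$. Define the *window* as the set of levels $T$ with $|T/N-t^*|\le\eta^{1/r}$. In the window, $2(N-T)q_T\ge1-O(\eta)$.

### 5.1 Monotonicity

The choices of the descent can be generated by ordering the variables at random and giving each a random preferred sign. By symmetry, we may assume that it always tries the positive literal of the first free variable.

A clause is *open* at a node if it is not satisfied and has at least two free literals.

**Lemma 5.** *Condition on the first nodes $A_0,\dots,A_j$ of the descent, and on the multiplicities and labels of any given set of clauses. Then the other clauses that are open at $A_j$ dominate their unconditioned Poisson law.*

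*Proof.* Add to $F$ a clause that is open at $A_j$. It is never violated or of length one under a subset of $A_j$, so the successful attempts are unchanged. Failed attempts still fail, since failure of UP is monotone in the formula. The event that the descent begins with $A_0,\dots,A_j$ is thus increasing in the open clauses, and the Harris inequality applies. ∎

### 5.2 Conflicts near the critical line

The *tolerant exploration* is that of Section 3.1 with $W=\emptyset$ and two changes. Conflicting proposals are noted but otherwise ignored. When the stack is empty, a literal on an untouched variable is pushed. A conflict is *$\zeta$-deep* if the stack entry involved has at least $1/\zeta$ entries below it. We compare the stack with a random walk, as is usual for critical random graphs [11].

**Lemma 6.** *Let $N^{-0.3}\le\zeta=o(1)$. Consider $\lceil\zeta N\rceil$ consecutive steps, with a number of unprocessed variables of order $N$. Suppose that, given the past, the proposals dominate independent Poisson numbers with equal means and total mean $1-O(\zeta)$. Then a $\zeta$-deep conflict occurs with conditional probability at least a constant $c_0>0$.*

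*Proof.* Cut the steps into blocks of length $2h$, where $h=\lceil\zeta^{-2}\rceil=o(\zeta N)$. If the stack exceeds $\zeta N$ during a block, it stays above $3/\zeta$ for the rest of the block. Until then, its increments dominate independent variables of the form ${\rm Binomial}-1$, with mean $-O(\zeta)$ and variance $1+o(1)$. By Donsker's theorem, with probability at least a constant $c_1>0$, the stack is at least $3/\zeta$ throughout the second half of the block.

A step starting from such a stack has a deep conflict with conditional probability at least $c_2/(\zeta N)$. If $x$ is the probability of a deep conflict in the block, then
$$x\ge\frac{c_2h}{\zeta N}\,(c_1-x).$$
Thus $x\ge c_3/(\zeta^3N)$. The number of blocks is of order $\zeta^3N$, and the lemma follows. ∎

**Lemma 7.** *Put $s=\lceil\Lambda^2\rceil\lceil\eta N\rceil$. W.h.p. no round of the descent passes through $s$ levels of the window.*

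*Proof.* Condition on the nodes so far, and explore either of the two possible roots. By Lemma 5, applied at every step, the proposals dominate those of a fresh formula. Lemma 6, with $\zeta=\eta$, bounds the probability of $s$ steps in the window without a conflict by $(1-c_0)^{\Lambda^2}$. There are at most $2N$ roots to consider. ∎

**Lemma 8.** *Let $N^{-0.3}\le\zeta\le N^{-0.2}$. Consider a Poisson 2-SAT formula on $n\asymp N$ variables, with mean clause multiplicity $q$ satisfying $2nq\ge1-\zeta$. W.h.p. UP fails from at least $\frac12\zeta^{-2}\Lambda^{-5}$ literals.*

*Proof.* By monotonicity we may take $2nq=1-\zeta$. Run the tolerant exploration for successive stretches of $\lceil2^i\zeta N\rceil$ steps, $1\le i\le\log_2\Lambda$. Lemma 6 applies to stretch $i$ with parameter $2^i\zeta$. Hence w.h.p. there is a conflict with an entry that has at least $1/(\Lambda\zeta)$ entries below it. Pause at the first such conflict. W.h.p. only $O(\Lambda\zeta N)$ variables have been touched, and no literal has more than $\Lambda$ children.

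Let $z$ be the parent of the entry. The entries below it are children of $z$ or of its ancestors. The chain from the root to $z$ therefore has at least $m=\lfloor1/(\Lambda^2\zeta)\rfloor$ literals, and UP fails from each of them.

Starting from $m$ of these literals, explore backwards. If UP fails from $x$, it also fails from every $y$ such that $\bar y\vee x$ is a clause. We use only literals $y$ on untouched variables, and the corresponding clauses have not been examined.

Until $\zeta N$ literals are found, the number waiting to be treated dominates a random walk started at $m$, with drift $-O(\Lambda\zeta)$ and bounded variance. Over $m^2/\Lambda$ steps the total drift is $O(\zeta m^2)=o(m)$. By Kolmogorov's inequality, the fluctuations are $o(m)$ w.h.p. So w.h.p. we find at least $m^2/\Lambda$ failing literals. ∎

### 5.3 The descent enters an unsatisfiable node

**Proposition 9.** *W.h.p. the descent visits a node $A$ of level at most $t^*N+s$ such that $F|A$ is unsatisfiable.*

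*Proof.* Let $T_j$ be the level of $A_j$, and $\Delta_j=T_{j+1}-T_j$. Call a completed round $j$ *relevant* if $T_j$ is in the window, $T_j\le t^*N$ and $\Delta_j\le s$. Note that $s=o(\eta^{1/r}N)$.

If the descent is stuck at a level at most $t^*N$, we are done. Otherwise, by Lemma 7, w.h.p.
$$\sum_{j\ \rm relevant}\Delta_j\sim\eta^{1/r}N.$$

Let $\Psi_j$ consist of the 2-clauses of $F|A_j$ whose variables are both still free at $A_{j+1}$. Let $B_j$ be the set of literals from which UP fails in $\Psi_j$. Given $A_0,\dots,A_{j+1}$, Lemma 5 shows that $\Psi_j$ dominates a Poisson 2-SAT formula on $N-T_{j+1}$ variables with mean multiplicity $q_{T_j}$. For a relevant round, Lemma 8 applies with $\zeta$ a constant multiple of $\Lambda^2\eta$. Uniformly in the conditioning, we get
$$|B_j|\ge f:=\eta^{-2}\Lambda^{-10}$$
with probability $1-o(1)$. By Markov's inequality, the relevant rounds with $|B_j|<f$ contribute $o(\eta^{1/r}N)$ to the sum above, w.h.p.

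Call a clause *lethal in round $j$* if it consists of two literals of $B_j$ and further literals which are all false at $A_{j+1}$ but not all false at $A_j$. Every solution of $F|A_{j+1}$ makes all literals of $B_j$ false. A lethal clause therefore makes $F|A_{j+1}$ unsatisfiable.

Let $\mathcal G_j$ be generated by $A_0,\dots,A_{j+1}$ and by all clauses with at most two free variables at $A_j$. These $\sigma$-fields increase with $j$. The set $B_j$ is $\mathcal G_j$-measurable, and the presence of a lethal clause in round $j$ is $\mathcal G_{j+1}$-measurable.

The possible lethal clauses are open at $A_{j+1}$ and are not revealed by $\mathcal G_j$. Each pair of literals of $B_j$ on distinct variables accounts for a Poisson mean $q_{T_{j+1}}-q_{T_j}$. For a relevant round this is at least $c_4\Delta_j/N^2$, because tangency forces $\alpha_k>0$ for some $k\ge3$. By Lemma 5,
$$\mathbb P(\text{no lethal clause in round }j\mid\mathcal G_j)\le e^{-h_j},$$
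where $h_j=c_5\Delta_jf^2/N^2$ if round $j$ is relevant and $|B_j|\ge f$, and $h_j=0$ otherwise.

Consequently the product of $\exp(\sum_{i<j}h_i)$ and the indicator that no lethal clause has appeared before round $j$ is a supermartingale. The probability that no relevant round has a lethal clause while $\sum_jh_j\ge x$ is thus at most $e^{-x}$. But w.h.p., unless the descent is stuck earlier,
$$\sum_jh_j\ge\frac{c_5\,\eta^{1/r}f^2}{2N}=\frac{c_5}2\,\Lambda^{C(4-1/r)-20}\longrightarrow\infty .\qquad∎$$

### 5.4 The size of the search tree

Call a literal *$m$-short* at a node if its attempt succeeds and assigns at most $m$ variables. Call a node *$(\beta,m,\gamma)$-soft* if, at every node extending it by at most $\gamma N$ variables, a fraction at least $1-\beta$ of the free literals is $m$-short.

**Lemma 10.** *For every $\beta>0$ there are $m$ and $\gamma>0$ such that w.h.p. the descent visits a node $A$ of level $(t^*+o(1))N$ which is $(\beta,m,\gamma)$-soft and has $F|A$ unsatisfiable. The node $A$ does not depend on $\beta$.*

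*Proof.* Put $\epsilon_1=N^{-1/5}$ and $T_1=(t^*-a\epsilon_1^{1/r})N$, with $a$ a large constant. At levels below $T_1$, the estimates (4) hold with $\epsilon_1$ in place of $\epsilon$. Sections 3 and 4 therefore apply to the descent frozen at its first node $A^*$ of level at least $T_1$.

They show that w.h.p. $A^*$ exists and has level $(t^*+o(1))N$. Moreover, up to total variation $o(1)$, we have $F|A^*=W\cup G$, where $G$ is fresh and $W$ has $o(N)$ variables. Let $A$ be the first node, from $A^*$ on, with unsatisfiable residual formula. By Proposition 9, w.h.p. it extends $A^*$ by $o(N)$ variables.

In $G$, propagation from a given literal converges to a Galton–Watson tree with Poisson(1) offspring, which is finite almost surely. We use the law of large numbers for bounded-radius neighbourhoods in sparse random hypergraphs. For large $m$, it shows that w.h.p. a fraction at least $1-\beta/2$ of the literals is $m$-short in $G$. It also shows that w.h.p. $\sum_xb_m(x)^2\le C_mN$, where $b_m(x)$ counts the variables within distance $m$ of $x$ in $G$.

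Consider any node extending $A$ by at most $\gamma N$ variables. Let $U$ consist of the variables of $W$ and those assigned after $A^*$, so that $|U|\le2\gamma N$. A literal that is $m$-short in $G$ remains so at this node unless its variable is within distance $m$ of $U$. By Cauchy–Schwarz, there are at most $(2\gamma C_m)^{1/2}N$ such variables. Taking $\gamma$ small proves the lemma. ∎

We can now prove (b). Fix an integer $g$, and apply Lemma 10 with $\beta=1/10$ and with $\beta=4^{-g}$. Let $m,\gamma$ be the constants for $\beta=1/10$. Consider the first node of the descent that is unsatisfiable and soft in both senses. The descent cannot find a solution, and DPLL explores the entire tree below this node, using fresh random choices.

With probability at least $1-2^{g+1}4^{-g}$, the first $g$ generations of this tree are complete and use only boundedly many variables. At each node of the next $\lfloor\gamma N/(2m)\rfloor$ generations reached through $m$-short attempts, both attempts are $m$-short with conditional probability at least $4/5$.

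The tree thus contains $2^g$ independent Galton–Watson trees of this depth, with offspring 2 with probability $4/5$ and 0 otherwise. Each has at least $(3/2)^{\lfloor\gamma N/(2m)\rfloor}$ nodes with probability bounded away from zero. Letting $N\to\infty$ and then $g\to\infty$ gives $Q\ge e^{cN}$ w.h.p., with $c$ independent of $g$. ∎

## 6 Discussion and perspectives

The analysis of [1] gives the same window $N^{-1/3}$ for every order of contact $r$. With backtracking, the order of contact enters the position of the transition. The exponent $r/(4r-1)$ takes the values $2/7,\ 4/15,\ 6/23,\dots$ and is always smaller than $1/3$. At any single moment the residual 2-clauses are still well outside their own critical window. However, the trajectory stays near the critical line for many relaxation times, and an unsatisfiable sub-instance created at any one of them is permanent.

The descent may also be read as a greedy algorithm in the sense of [1], whose heuristic looks one round ahead before choosing a sign. Part (a) shows that its success probability has no singularity of the form $\exp(-{\rm const}/\sqrt\epsilon)$. The scaling laws of [1] therefore do not extend to all heuristics with look-ahead.

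Our bounds leave a gap of a power of $\ln N$, and we have not determined a limiting law for the transition. The exact balance between growth and deletion in the grafting process suggests that logarithmic corrections are really present. We have also treated only heuristic R with chronological backtracking. We expect the same exponent for GUC, and do not know it for clause learning.

## Appendix A: Proof of Lemma 4

Fix a time $\tau$. The *age* of a vertex is the time since its creation. The tree present at time $\tau$ is a branching process indexed by depth, with ages as types. A vertex of depth less than $N$ and age $a$ has two independent sources of children:

* its successor on its own path, of age $a$, which is present with probability $e^{-a}$;
* the first vertices of the paths it has sprouted, whose ages form a Poisson process of intensity $e^{-x}dx$ on $(0,a)$.

The mean offspring measure is the law of $\min(a,E)$, with $E$ a standard exponential variable. The expected number of vertices of depth $m\ge1$ and age above $x$ is thus at most $e^{-mx}$. With overwhelming probability, no vertex of depth $m\ge1$ is older than $\Lambda^2/m$. Prune those that are.

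Put $h_0=1$, $h_m=\min(1,\Lambda^2/m)$ and $H=\sum_{m<N}h_m=O(\Lambda^3)$. For $y>0$, let $1+\varphi_m$ be the supremum of $\mathbb E(1+y)^{B'}$ over the allowed ages of a vertex of depth $m$. Here $B'$ counts the sprouted paths that start below this vertex in the pruned tree. Then $\varphi_N=0$.

Write $\varphi=\varphi_{m+1}$ and $b=1-e^{-a}\le h_m$. For $y,\varphi\le1/4$,
$$1+\varphi_m\le\sup_{b\le h_m}\big[1+(1-b)\varphi\big]\,e^{\,b(\varphi+y+y\varphi)}\le1+\varphi+C_0h_m(y+\varphi^2),$$
with $C_0\ge2$ an absolute constant. The terms linear in $b\varphi$ cancel because the process is exactly critical.

Choose $\sqrt y=1/(2C_0H)$. Downward induction gives
$$\varphi_m\le2C_0\,y\sum_{m\le i<N}h_i\le\sqrt y .$$
Since $y$ is at least of order $\Lambda^{-6}$, Markov's inequality shows that $B(\tau)\le\Lambda^8$ with overwhelming probability, uniformly in $\tau$.

Finally, once $B$ exceeds $\Lambda^8$, it stays above this value for a time $N^{-3}$ with probability at least $1/2$. Indeed, it is enough that $O(\Lambda^8N)$ given vertices survive. A union bound over a grid of mesh $N^{-3}$ completes the proof. ∎

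## Appendix B: A fixed number of clauses

Use the ordering convention of Section 5.1, and fix a small $\gamma_0>0$. Let $Z$ be the set of variables $x_i$, $i\le\gamma_0N$, whose negation does not occur in $F$. Call a clause *inert* if it consists of positive literals on $Z$.

No attempt of the descent ever makes a variable of $Z$ false. Inert clauses therefore affect neither $Z$ nor the descent. In the fixed-$M$ model, $|Z|\ge c_6N$ w.h.p., by the bounded differences inequality.

In the Poisson model, given the other clauses and $|Z|\ge c_6N$, the number of inert clauses is Poisson with mean of order $N$. It takes any prescribed value with probability $O(N^{-1/2})$. On the other hand, the total number of clauses equals $M$ with probability of order $N^{-1/2}$. Hence every event $\mathcal E$ that is unaffected by inert clauses satisfies
$$\mathbb P_M(\mathcal E)\le O\big(\mathbb P_{\rm Poisson}(\mathcal E)\big)+o(1).\tag{8}$$
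This transfers part (a).

For part (b), we check that in the Poisson model, w.h.p., every node of the descent of level at least $t^*N/2$ assigns the first $\gamma_0N$ variables. A node that does not assign them all is the UP closure of a partial assignment of these variables.

For a given partial assignment, reaching level $t^*N/2$ requires at least $(t^*/2-\gamma_0)N$ proposals in the first $t^*N/2$ steps. By (3), their number is dominated by a Poisson variable of mean $(1-\kappa)t^*N/2$, for some $\kappa>0$. For small $\gamma_0$, the Poisson tail bound outweighs the $3^{\gamma_0N}$ choices of partial assignment.

So w.h.p. the descent visits a node that assigns the first $\gamma_0N$ variables, is unsatisfiable, and is soft for the two values of $\beta$ used in Section 5.4. All inert clauses are satisfied at such a node, so this event is unaffected by them. By (8), it also holds w.h.p. for fixed $M$. The final argument of Section 5.4 uses only the existence of such a node and the random choices of DPLL. This completes the proof of the Theorem. ∎
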